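\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\hf}{\tfrac12}
\newcommand{\eps}{\varepsilon}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\allowdisplaybreaks

\begin{document}

\title{Exact Lyapunov Spectra of Nakagami-Hoyt Cascades and of Isotropic Disordered Wires in the Symmetry Crossovers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two continuous cascades of Gaussian random matrix channels with an arbitrary number $N$ of modes are considered. In the first, each infinitesimal section has independent Nakagami-\textit{q} (Hoyt) entries. The second conserves flux and is the isotropic model of a disordered wire with partly broken time-reversal symmetry. All Lyapunov exponents of both models are obtained in closed form. For the Hoyt cascade they are given by logarithmic derivatives of Gauss hypergeometric functions. For the wire they are given by logarithmic derivatives of explicit polynomials of degree $N-1$, and one formula covers the orthogonal-unitary and the symplectic-unitary crossovers. In the thick-wire limit of the orthogonal-unitary crossover, the $n$-th smallest exponent is expressed through Bessel functions for every fixed $n$. The proof rests on a family of moments which is closed under the Fokker-Planck dynamics and whose stationary values can be found exactly.
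\end{abstract}

\begin{IEEEkeywords}
Cascaded MIMO channels, Crossover ensembles, Disordered wires, Hoyt distribution, Lyapunov exponents, Products of random matrices.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{signal} which passes through several scattering stages sees a channel matrix that is a product of random matrices. This happens in keyhole and multiple-scattering channels for multiple-input multiple-output (MIMO) communication \cite{Mul}, in multimode optical fibres \cite{HK} and in disordered conductors \cite{Been}. In a long cascade the singular values grow or decay exponentially. The rates are the Lyapunov exponents \cite{FK,BL}. They determine how many modes can carry information at a given power, and in a conductor the smallest positive one is the inverse localization length.

Exact Lyapunov spectra in arbitrary dimension are rare. The classical examples are the Gaussian products treated by Newman \cite{New} and Forrester \cite{For}, and the wire model of Dorokhov, Mello, Pereyra and Kumar (DMPK) \cite{Dor,MPK}. In these examples a rotation invariance makes it unnecessary to solve for the distribution of the propagated directions. Recently Grabsch \cite{Gra} obtained the spectrum of a multichannel disordered Schr\"odinger equation by solving stationary Fokker-Planck equations.

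The rotation invariance is lost in a crossover between symmetry classes. For a single matrix such crossovers are well understood. Pandey and Mehta \cite{PM} solved the Gaussian case. Kumar and Pandey \cite{KP} solved the MIMO channel with Nakagami-$q$ fading, whose entries pass from real to circular complex Gaussians, and listed keyhole channels among the problems left open. For products, the best known question concerns a wire in a magnetic field, where breaking time-reversal symmetry doubles the localization length \cite{EL,Pic}. The intermediate regime has been studied by scaling arguments \cite{LI}, by field-theoretic calculations of averaged quantities \cite{KE,KM} and by simulation \cite{SB}. We know of no published exact expression for the Lyapunov spectrum in this regime.

In this paper we find the whole spectrum, for every number of modes and throughout the crossover. We do this for the continuous Hoyt cascade and for the isotropic wire. For the wire the result also covers the crossover from symplectic to unitary symmetry.

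Sec.~\ref{secMod} defines the two models and Sec.~\ref{secLya} gives their spectra. Sec.~\ref{secCap} deals with the channel capacity and with thick wires, and Sec.~\ref{secCon} contains closing remarks. The proofs are in Appendices A--D.

\section{Nakagami-$q$ Cascade and Wire Models}
\label{secMod}

\subsection{Hoyt Cascade}
The Hoyt parameter $q$ is the ratio of the standard deviations of the imaginary and real parts of a channel coefficient. We put
\begin{equation}
b=\frac{1-q^2}{1+q^2},
\end{equation}
which is the quantity $e^{-\tau}$ of \cite{KP}. Let $x\geq0$ be the length of the cascade, and let $\bH(x)$ be an $N\times N$ matrix of independent complex Brownian motions with $\mathbb{E}|dH_{il}|^2=dx$ and $\mathbb{E}[dH_{il}^2]=b\,dx$. The channel matrix solves the Stratonovich equation
\begin{equation}
\label{casc}
d\bM=d\bH\circ\bM,\qquad \bM(0)=\bI .
\end{equation}
The sections have one-sided Gaussian fading for $q=0$ and Rayleigh fading for $q=1$.

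\subsection{Disordered Wire}
A lossless wire has $N$ right-moving and $N$ left-moving modes. Its $2N\times2N$ transfer matrix preserves the flux form $\mathrm{diag}(\bI,-\bI)$. We take
\begin{equation}
\label{wire}
d\bM=\begin{pmatrix}
\mathrm{i}\sqrt{g_0}\,d\bV_0+\mathrm{i}\sqrt g\,d\bV_1 & d\bR\\
d\bR^\dag & -\mathrm{i}\sqrt{g_0}\,d\bV_0^T-\mathrm{i}\sqrt g\,d\bV_2
\end{pmatrix}\circ\bM,\qquad
\bR=\sqrt{1+b}\,\bR_++\sqrt{1-b}\,\bR_- ,
\end{equation}
with $\bM(0)=\bI$, $-1\le b\le1$ and $g_0,g\geq0$. Here $\bR_\pm=(\mathbf{W}\pm\mathbf{W}^T)/2$, and $\mathbf{W}$ has independent circular complex Brownian entries. The $\bV_a$ are Brownian motions of the Gaussian unitary ensemble. The four matrices $\mathbf{W},\bV_0,\bV_1,\bV_2$ are independent, and all their entries have variance $x$.

The matrix $\bR$ describes backscattering and the $\bV_a$ describe forward scattering. The three DMPK classes are $(b,g)=(1,0)$ (orthogonal), $b=0$ (unitary) and $(b,g)=(-1,0)$ (symplectic, with spin included in $N$). Time reversal can be broken in backscattering ($|b|<1$), in forward scattering ($g>0$), or in both. For example, the case $g_0=b$, $g=1-b$ is, in a real basis, $d\bM=\mathbf{J}\,d\bH\circ\bM$. There $\mathbf{J}$ is the symplectic unit and $\bH$ is a Hermitian Pandey-Mehta matrix, whose off-diagonal entries are Hoyt variables.

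For $|b|<1+g$ we define
\begin{equation}
\label{par}
\eps=\frac{1+g-b}{1+g+b},\qquad \rho=\frac{1-\sqrt\eps}{1+\sqrt\eps},\qquad \kappa=1-\eps=\frac{4\rho}{(1+\rho)^2}.
\end{equation}
The orthogonal, unitary and symplectic classes correspond to $\rho\to1$, $\rho=0$ and $\rho\to-1$.

\section{Lyapunov Spectrum in the Crossover}
\label{secLya}

Let $s_1(x)\geq s_2(x)\geq\cdots$ be the singular values of $\bM(x)$. The limits $\gamma_k=\lim_{x\to\infty}x^{-1}\ln s_k(x)$ exist almost surely and in the mean, and are not random \cite{FK,BL}. For the wire the $2N$ exponents are $\pm\gamma_1,\dots,\pm\gamma_N$. We write $S_k=\gamma_1+\dots+\gamma_k$ and $j=N-k$, and $(a)_n$ is the rising factorial.

\begin{theorem}[Hoyt cascade]
\label{T1}
For the model (\ref{casc}) with $0<q\le1$ and $1\le k\le N$,
\begin{equation}
\label{main1}
S_k=\frac{k(N-k)}{2}+b(1-b)\frac{d}{db}\ln{}_2F_1\Big(\frac k2,\frac{N-k}2;\frac{N+1}2;b\Big).
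\end{equation}
\end{theorem}

For the wire, put $\Phi_0=\Phi_N=1$. For $0<k<N$ define the polynomial of degree $N-1$
\begin{equation}
\label{Phi}
\Phi_k(\rho)=1+\frac{2kj}{N}\sum_{a=0}^{j-1}\sum_{l=0}^{k-1}
\binom{j-1}{a}\frac{(k+1)_a}{(N+1)_a}\,
\frac{\binom{j+l}{j}\binom{N-1-l}{j}}{\binom{N-1}{j}}\,
\frac{\rho^{a+l+1}}{a+l+1}.
\end{equation}
Equivalently, $\Phi_k(0)=1$ and
\begin{equation}
\label{dPhi}
\Phi_k'(\rho)=\frac{2kj}{N}\;{}_2F_1(1+k,1-j;1+N;-\rho)\;{}_2F_1(1-k,1+j;1-N;\rho),
\end{equation}
where the last series stops at degree $k-1$.

\begin{theorem}[Wire]
\label{T2}
For the model (\ref{wire}) with $|b|<1+g$, none of the numbers $\Phi_k(\rho)$ vanishes, and for $1\le k\le N$
\begin{equation}
\label{main2}
\gamma_k=N-k+\frac{1+b}{2}+\frac b2\,(\mu_k-\mu_{k-1}),\qquad
\mu_k=\frac{1-\rho^2}{2}\,\frac{\Phi_k'(\rho)}{\Phi_k(\rho)} .
\end{equation}
\end{theorem}

The two mechanisms of symmetry breaking thus enter the functions $\mu_k$ only through $\rho$. For $b=0$ and for $\rho\to1$, (\ref{main2}) gives the known DMPK spectra $\gamma_k=N-k+\hf$ and $\gamma_k=N-k+1$ \cite{Been}. As an example, for $N=3$ we have
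\begin{equation}
\Phi_1=1+\tfrac43\rho+\tfrac13\rho^2,\qquad \Phi_2=1+\tfrac43\rho+\tfrac23\rho^2 .
\end{equation}
The spectrum then moves from $(3,2,1)$ at $\rho=1$, through $(\tfrac52,\tfrac32,\tfrac12)$ at $\rho=0$, to $(\tfrac32,\tfrac32,0)$ at $\rho=-1$. The last triple shows the Kramers degeneracy and the perfectly conducting mode of a symplectic wire with odd $N$.

The proofs start from the diffusion which $\bM(x)$ induces on $k$-dimensional subspaces. The sum $S_k$ is determined by the stationary overlap of a subspace with its time reverse (Appendix A). We do not compute the stationary density. Instead we include the overlap in a two-index family of functions, defined by a Gaussian integral over one commuting and one anticommuting vector. Such integrals are the basic tool of the supersymmetry method \cite{Efe}. The main step is to show that this family is closed under the generator of the diffusion (Appendix B). The resulting linear equations are solved by sums of two products of hypergeometric functions (Appendix C). The cascade needs only one of the two indices (Appendix D).

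\section{Channel Capacity and Thick Wires}
\label{secCap}

With equal power allocation and unit noise at the receiver, the mutual information of the cascade is $\mathcal{I}=\sum_k\ln(1+\mathcal{P}s_k^2/N)$. For the wire, $s_k^2$ is replaced by the transmission eigenvalue $4/(s_k+s_k^{-1})^2$, $k\le N$ \cite{Been}. If the power is $\mathcal{P}=e^{2ax}$, then almost surely
\begin{equation}
\lim_{x\to\infty}\frac{\mathcal{I}}{x}=2\sum_{k=1}^N\max(a\pm\gamma_k,0),
\end{equation}
with the upper sign for the cascade and the lower sign for the wire. The theorems therefore give the power threshold of every mode.

The hypergeometric series in (\ref{main1}) has positive coefficients for $k<N$, and its singular part at $b=1$ is of order $(1-b)^{1/2}$. Hence the second term of (\ref{main1}) is positive for $0<q<1$ and tends to zero at both ends. For $N\geq2$ the spread $\gamma_1-\gamma_N=2S_1$ of the modal gains is thus larger under Hoyt fading than in either limit. This differs from the monotone dependence on $q$ observed in \cite{KP} for the capacity of a single stage.

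For the wire, $\Phi_{N-1}(\rho)=1+2\sum_{m=1}^{N-1}(1-m/N)\rho^m$ gives the localization length $1/\gamma_N$ at every $N$. For large $N$ the small exponents cross over when $\eps$ is of order $N^{-2}$. Let $I_\nu$ be the modified Bessel function, and put
\begin{equation}
\Lambda_0(z)=0,\qquad \Lambda_n(z)=\frac{n\,I_{n+1/2}(z)}{I_{n-1/2}(z)+I_{n+1/2}(z)}\quad(n\geq1).
\end{equation}

\begin{corollary}
\label{C1}
In the model (\ref{wire}) let $N\to\infty$ with $N\sqrt\eps\to z\in(0,\infty)$. For each fixed $n\geq1$,
\begin{equation}
\label{thick}
\gamma_{N+1-n}\to n+\Lambda_{n-1}(z)-\Lambda_n(z).
\end{equation}
\end{corollary}

The limit tends to $n$ as $z\to0$ and to $n-\hf$ as $z\to\infty$. For $n=1$ it equals $(1+\coth z-1/z)^{-1}$, which describes the doubling of the localization length.

\section{Conclusion}
\label{secCon}

We have obtained all Lyapunov exponents of the continuous Hoyt cascade, and of the isotropic wire in the orthogonal-unitary and symplectic-unitary crossovers, for an arbitrary number of modes. Both results come from one closed family of moments.

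The derivation uses Gaussian white noise and statistically equivalent modes. It does not cover products of Hoyt matrices which are far from the identity, or wires whose modes have unequal velocities. The fluctuations of $\ln s_k(x)$ in the crossover also remain to be found.

\appendices

\section{Brownian Motion of Subspaces}

Fix $1\le k\le N$. For the cascade, let $\mathcal{G}$ be the manifold of $k$-dimensional subspaces of $\mathbb{C}^N$. Represent a subspace by an $N\times k$ basis matrix $\bK$, and put $\bD=\bK^\dag\bK$ and $\bZ=\bK^T\bK$.

For the wire, let $\mathcal{G}$ consist of the $k$-dimensional subspaces of $\mathbb{C}^{2N}$ on which the flux form vanishes. A basis matrix now has two $N\times k$ blocks $\bK_1,\bK_2$, and we put
\begin{equation}
\bD=\bK_1^\dag\bK_1=\bK_2^\dag\bK_2,\qquad \bZ=\bK_2^T\bK_1 .
\end{equation}
In both cases $\bZ_\pm=(\bZ\pm\bZ^T)/2$. A change of basis $\bK\to\bK\mathbf{S}$ gives $\bD\to\mathbf{S}^\dag\bD\mathbf{S}$ and $\bZ\to\mathbf{S}^T\bZ\mathbf{S}$. The manifold $\mathcal{G}$ is compact and connected, since $U(N)$, respectively $U(N)\times U(N)$, acts transitively on it. Let $L$ be the generator of $\bK(x)=\bM(x)\bK(0)$.

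\subsection{Growth of Volumes}
Suppose that the diffusion on $\mathcal{G}$ has a stationary law with bounded density, and write $\langle\cdot\rangle$ for the average over it. We recall the proof of Furstenberg's formula
\begin{equation}
\label{Fur}
S_k=\hf\langle L\ln\det\bD\rangle .
\end{equation}
The function $L\ln\det\bD$ does not depend on the basis. Start from the stationary law, and let $e$ be the unit $k$-vector of the initial subspace. Then $\mathbb{E}\ln\|(\wedge^k\bM)e\|$ is $x$ times the right side of (\ref{Fur}). The Cartan decomposition of $\bM$ gives
\[
\|\wedge^k\bM\|\,|(e_0,\mathbf{U}e)|\le\|(\wedge^k\bM)e\|\le\|\wedge^k\bM\|=s_1\cdots s_k .
\]
Here $e_0$ is a fixed point of $\mathcal{G}$, and $\mathbf{U}$ is an element of the compact group which is independent of $e$. The function $|(e_0,\cdot)|^2$ is real analytic and not identically zero, so its logarithm is integrable on $\mathcal{G}$. The expected logarithms of the two bounds therefore differ by a bounded amount, and (\ref{Fur}) follows.

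\subsection{Reduction of the Wire Generator}
We have $L=(1+b)L_++(1-b)L_-+gL_1+g_0L_0$, where $L_\pm$, $L_1$ and $L_0$ are generated by $\bR_\pm$, by $(\bV_1,\bV_2)$ and by $\bV_0$. With our normalizations, $L_++L_--L_1$ is a multiple of the Casimir element of $u(N,N)$ for the trace form.

The Casimir element annihilates functions on $\mathcal{G}$. Indeed, the stabilizer of a point is a parabolic subalgebra $\mathfrak l\oplus\mathfrak n$. The Casimir element is a sum of terms built from $\mathfrak l$ and terms $X_aY_a$ with $X_a\in\mathfrak n$, and in each of them the leftmost vector field vanishes at that point. Hence $L_1=L_++L_-$ on $\mathcal{G}$, and
\begin{equation}
\label{red}
L=2(1+g+b)\mathcal{L}+g_0L_0,\qquad \mathcal{L}=\hf(L_++\eps L_-).
\end{equation}

The operator $L_1$ is elliptic, so $\mathcal{L}$ is elliptic for every $\kappa<1$. It thus has a unique stationary law, with a smooth density. Zero is a simple isolated eigenvalue, so this density is real analytic in $\kappa\in(-\infty,1)$ \cite[Ch.~VII]{Kato}. The operator $\mathcal{L}$ commutes with the maps $(\bK_1,\bK_2)\to(\mathbf{U}\bK_1,\overline{\mathbf{U}}\bK_2)$, $\mathbf{U}\in U(N)$. By uniqueness the law is invariant under these maps, so it is stationary for $L_0$ and for $L$. For the cascade, $L$ itself is elliptic when $|b|<1$, and its stationary density is analytic in $b$ for the same reason.

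\subsection{Generators in Terms of $\bD$ and $\bZ$}
Let $s=\pm$. Define matrix derivatives $\partial_D,\partial_s,\bar\partial_s$ as the coefficients in
\[
dy=\Tr(\partial_Dy\,d\bD)+\sum_s\Tr(\partial_sy\,d\bZ_s+\bar\partial_sy\,d\overline{\bZ}_s),\qquad \partial_s^T=s\partial_s,\quad\bar\partial_s^T=s\bar\partial_s .
\]
We evaluate all operators in a basis with $\bD=\bI$. In the following definitions the derivatives do not act on the displayed factors $\bZ$:
\begin{gather}
\mathcal{E}=\Tr\partial_D,\qquad \mathcal{C}=\Tr(\partial_D\partial_D),\qquad \mathcal{R}=\Tr(\partial_D\bZ^\dag\partial_D^T\bZ^T),\qquad \Delta_s=\Tr(\partial_s\bar\partial_s^T),\nonumber\\
\mathcal{N}_s=\Tr(\bZ_s\partial_s),\qquad \mathcal{H}_s=\Tr(\partial_s\bZ\partial_s\bZ^T),\qquad \mathcal{K}_s=\Tr(\partial_s\bZ_s\partial_D).
\end{gather}
Under $L_s$ the It\^o differentials are
\begin{align*}
d\bD&=\bK_1^\dag d\bR_s\bK_2+\bK_2^\dag d\bR_s^\dag\bK_1+(N+s)\bD\,dx,\\
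d\bZ&=\bK_2^Td\bR_s\bK_2+\bK_1^Td\overline{\bR}_s\bK_1+(N+s)\bZ_s\,dx ,
\end{align*}
and $\Tr(\mathbf{A}\,d\bR_s)\Tr(\mathbf{A}'d\bR_s^\dag)=\hf\Tr(\mathbf{A}\mathbf{A}'+s\mathbf{A}\mathbf{A}'^T)\,dx$. It\^o's formula gives
\begin{equation}
\label{Ls}
L_s=\hf(\mathcal{C}+s\mathcal{R})+2\Delta_s+(N+s)\mathcal{E}+2\,\mathrm{Re}\big[s\mathcal{H}_s+2\mathcal{K}_s+(N+s)\mathcal{N}_s\big].
\end{equation}
For the cascade,
\[
d\bD=\bK^\dag(d\bH+d\bH^\dag)\bK+(N+b)\bD\,dx,\qquad d\bZ=\bK^T(d\bH+d\bH^T)\bK+b(N+1)\bZ\,dx,
\]
so that
\begin{equation}
\label{Lc}
L=\mathcal{C}+b\mathcal{R}+4\Delta_++(N+b)\mathcal{E}+2\,\mathrm{Re}\big[2b\mathcal{H}_++2(1+b)\mathcal{K}_++b(N+1)\mathcal{N}_+\big].
\end{equation}
On $\ln\det\bD$ the operators $\mathcal{E},\mathcal{C},\mathcal{R}$ give $k$, $-k^2$ and $-\Tr\bZ\bZ^\dag$. Forward scattering does not change $\bD$. Thus (\ref{Fur}) becomes
\begin{align}
\label{Sc}
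2S_k&=k(N-k)+b\big(k-\langle\Tr\bZ\bZ^\dag\rangle\big)&&\text{(cascade)},\\
\label{Sw}
2S_k&=k(2N-k)+b\big(2k-\langle\Tr\bZ\bZ^\dag\rangle\big)&&\text{(wire)}.
\end{align}

\section{A Closed Family of Moments}

\subsection{Definitions}
Let $\phi$ be a commuting and $\psi$ an anticommuting vector, each with $k$ components. Polynomials in $\phi,\psi$ carry the Fock inner product $(\cdot,\cdot)$, in which multiplication by a variable is adjoint to differentiation. Put
\begin{equation}
\label{norm}
\|v\|_D^2=\int e^{-\phi^\dag\bD\phi-\psi^\dag\bD\psi}\,v\bar v=\big(v,\,v(\bD^{-1}\phi,\bD^{-1}\psi)\big).
\end{equation}
The integral is a Berezin integral normalized by $\|1\|_D=1$, and the bar reverses the order of factors. We use the operators
\[
E^\phi_{il}=\phi_i\frac{\partial}{\partial\phi_l},\quad E^\psi_{il}=\psi_i\frac{\partial}{\partial\psi_l},\quad E=E^\phi+E^\psi,\quad T=\sum_{i,l}E^\phi_{il}E^\psi_{li},\quad Q=\sum_i\psi_i\frac{\partial}{\partial\phi_i},
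\]
and the degree operators $n_\phi,n_\psi$. The operators $Q$ and $Q^\dag$ commute with $E$, and
\begin{gather}
\label{QQ}
Q^2=0,\qquad Q^\dag Q=n_\phi-T,\qquad QQ^\dag=n_\psi+T,\\
\label{Cas}
\sum_{i,l} E^\phi_{il}E^\phi_{li}=n_\phi(n_\phi+k-1),\qquad \sum_{i,l} E^\psi_{il}E^\psi_{li}=n_\psi(k+1-n_\psi).
\end{gather}
For integers $r,t\geq0$ define
\begin{equation}
p=\phi^T\bZ_+\phi,\qquad a=\psi^T\bZ_-\psi,\qquad \omega_\pm=\phi^T\bZ_\pm\psi,\qquad f_{r,t}=\frac{p^ra^t}{2^{r+t}\,r!\,t!},
\end{equation}
and
\begin{equation}
u_{r,t}=\|f_{r,t}\|_D^2,\qquad X_{r,t}=\|Qf_{r,t}\|_D^2,\qquad Y_{r,t}=\|Q^\dag f_{r,t}\|_D^2 .
\end{equation}
These are functions on $\mathcal{G}$, because under a change of basis the Jacobians of $\phi$ and $\psi$ cancel. They vanish when $2t>k$, and we set them to zero when an index is negative. By (\ref{QQ}),
\begin{equation}
\label{XY}
X_{r,t}=2r\,u_{r,t}-w_{r,t},\qquad Y_{r,t}=2t\,u_{r,t}+w_{r,t},
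\end{equation}
where $w_{r,t}=(f_{r,t},Tf_{r,t})$ at $\bD=\bI$. We also have $Qf_{r,t}=\omega_+f_{r-1,t}$ and $Q^\dag f_{r,t}=\omega_-f_{r,t-1}$. In particular
\begin{equation}
\label{start}
u_{0,0}=1,\qquad X_{0,t}=Y_{r,0}=0,\qquad X_{1,0}+Y_{0,1}=\Tr\bZ\bZ^\dag .
\end{equation}
From now on we abbreviate
\begin{equation}
h=k/2,\qquad \ell=N-h,\qquad \sigma=h+r,\qquad \tau=h-t .
\end{equation}

\subsection{Diagonal Terms}
Put $\theta=-2t$ in the case of $X_{r,t}$ and $\theta=2r$ in the case of $Y_{r,t}$. On these two functions the following operators act as scalars:
\begin{gather}
\mathcal{E}=-2(r+t),\qquad \mathcal{N}_+=r,\qquad \mathcal{N}_-=t,\qquad \mathcal{H}_+=r(r-1),\qquad \mathcal{H}_-=t(t-1),\nonumber\\
\mathcal{C}=2r(2r+2k-1)+2t(2k+1-2t)+2\theta,\nonumber\\
\label{diag}
\mathcal{K}_+=-r(2r+k-1)-\theta/2,\qquad \mathcal{K}_-=-t(k+1-2t)-\theta/2 .
\end{gather}
The values of $\mathcal{E}$ and $\mathcal{N}_s$ express homogeneity. Those of $\mathcal{H}_s$ follow from $(\partial_+)_{il}\,p=\phi_i\phi_l$ and $(\partial_-)_{il}\,a=\psi_l\psi_i$.

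For the others write $\bD=\bI+\delta$ and $E(\delta)=\sum\delta_{li}E_{il}$. The substitution in (\ref{norm}) is the operator
\[
1-E(\delta)+\hf E(\delta)^2+\hf E(\delta^2)+O(\delta^3).
\]
Hence $\mathcal{C}$, $\mathcal{K}_+$ and $\mathcal{K}_-$ act by applying to the holomorphic factor $f_{r,t}$ the operators
\[
\sum_{i,l} E_{il}E_{li}+k(n_\phi+n_\psi),\qquad -\hf\sum_{i,l} E_{il}E^\phi_{li},\qquad -\hf\sum_{i,l} E_{il}E^\psi_{li}.
\]
Now use (\ref{Cas}), together with $QTf_{r,t}=-2t\,Qf_{r,t}$ and $Q^\dag Tf_{r,t}=2r\,Q^\dag f_{r,t}$, which follow from (\ref{QQ}).

\subsection{Terms Which Lower the Degree}
We claim that
\begin{align}
\Delta_+X_{r,t}&=(\sigma-\hf)(\sigma X_{r-1,t}+2\tau u_{r-1,t}),& \Delta_-X_{r,t}&=\tau(\tau+\hf)X_{r,t-1},\nonumber\\
\label{low}
\Delta_-Y_{r,t}&=(\tau+\hf)(\tau Y_{r,t-1}+2\sigma u_{r,t-1}),& \Delta_+Y_{r,t}&=\sigma(\sigma-\hf)Y_{r-1,t}.
\end{align}
For $v$ holomorphic in $\bZ$ we have $\Delta_s\|v\|^2=\sum_{i,l}\|(\partial_s)_{il}v\|^2$. Moreover $(\partial_+)_{il}f_{r,t}=\hf\phi_i\phi_lf_{r-1,t}$ and $(\partial_-)_{il}f_{r,t}=\hf\psi_l\psi_if_{r,t-1}$. The commutation rules give
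\begin{align*}
\sum_i\phi_i^\dag\phi_i&=k+n_\phi,& \sum_i\phi_i^\dag\,QQ^\dag\,\phi_i&=(k+n_\phi+1)QQ^\dag,\\
\sum_i\psi_i^\dag\psi_i&=k-n_\psi,& \sum_i\psi_i^\dag\,Q^\dag Q\,\psi_i&=(k-n_\psi-1)Q^\dag Q ,
\end{align*}
where the daggers denote Fock adjoints. Applying each rule twice, we get the stated values of $\Delta_+Y$ and $\Delta_-X$, and also
\[
\Delta_+u_{r,t}=(\sigma-1)(\sigma-\hf)u_{r-1,t},\qquad \Delta_-u_{r,t}=(\tau+1)(\tau+\hf)u_{r,t-1}.
\]
The other two formulas in (\ref{low}) follow from $X_{r,t}+Y_{r,t}=2(r+t)u_{r,t}$.

\subsection{Terms Which Raise the Degree}
In the integral (\ref{norm}), $(\partial_D)_{il}$ inserts the factor $-(\phi_i\bar\phi_l-\psi_i\bar\psi_l)$. So $\mathcal{R}$ inserts $p\bar p-a\bar a-2\omega_+\bar\omega_++2\omega_-\bar\omega_-$, that is,
\begin{equation}
\label{Rv}
\mathcal{R}\|v\|_D^2=\|pv\|^2-\|av\|^2-2\|\omega_+v\|^2+2\|\omega_-v\|^2 .
\end{equation}
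For $v=Qf_{r,t}$ we have $\omega_+v=0$ and
\[
pv=2r\,Qf_{r+1,t},\qquad Q(\omega_-v)=av=2(t+1)Qf_{r,t+1},\qquad Q^\dag(\omega_-v)=-2r\,Q^\dag f_{r,t+1}.
\]
For $v=Q^\dag f_{r,t}$ we have $\omega_-v=0$ and
\[
av=2t\,Q^\dag f_{r,t+1},\qquad Q^\dag(\omega_+v)=pv=2(r+1)Q^\dag f_{r+1,t},\qquad Q(\omega_+v)=-2t\,Qf_{r+1,t}.
\]
By (\ref{QQ}), a homogeneous polynomial $y$ of degree $n$ satisfies $n\|y\|^2=\|Qy\|^2+\|Q^\dag y\|^2$. This evaluates all terms of (\ref{Rv}). We simplify with $(t^2X_{r,t}+r^2Y_{r,t})/(r+t)=2rt\,u_{r,t}+(r-t)w_{r,t}$ and obtain
\begin{align}
\tfrac14\mathcal{R}X_{r,t}&=r^2X_{r+1,t}-t(t+1)X_{r,t+1}+r\,w_{r,t+1},\nonumber\\
\label{raise}
\tfrac14\mathcal{R}Y_{r,t}&=r(r+1)Y_{r+1,t}-t^2Y_{r,t+1}+t\,w_{r+1,t}.
\end{align}

\subsection{The Closed Equations}
By (\ref{red}) and (\ref{Ls}), $\mathcal{L}$ is the sum of $\frac\kappa4\mathcal{R}+\Delta_++\eps\Delta_-$ and of the diagonal terms. Put
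\begin{equation}
d_r^\pm=(1+\kappa)\sigma+\eps\ell\pm(1-\tfrac\kappa2),\qquad e_t^\pm=(1-2\kappa)\tau+\ell\pm(1-\tfrac\kappa2).
\end{equation}
Collecting (\ref{diag}), (\ref{low}) and (\ref{raise}), we find for $r\geq1$ and for $t\geq1$ respectively
\begin{align}
\mathcal{L}X_{r,t}={}&\kappa\big[r^2X_{r+1,t}-t(t+1)X_{r,t+1}+r\,w_{r,t+1}\big]-(rd_r^-+te_t^-)X_{r,t}\nonumber\\
\label{LX}
&+(\sigma-\hf)(\sigma X_{r-1,t}+2\tau u_{r-1,t})+\eps\tau(\tau+\hf)X_{r,t-1},\\
\mathcal{L}Y_{r,t}={}&\kappa\big[r(r+1)Y_{r+1,t}-t^2Y_{r,t+1}+t\,w_{r+1,t}\big]-(rd_r^++te_t^+)Y_{r,t}\nonumber\\
\label{LY}
&+\sigma(\sigma-\hf)Y_{r-1,t}+\eps(\tau+\hf)(\tau Y_{r,t-1}+2\sigma u_{r,t-1}).
\end{align}

\section{Proof of Theorem \ref{T2}}

\subsection{Uniqueness}
The stationary averages make the right sides of (\ref{LX}) and (\ref{LY}) vanish. They also obey (\ref{XY}) and the first two conditions in (\ref{start}), and they are zero for $2t>k$.

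Regard these conditions as a system for formal power series in $\kappa$, with $k$ fixed and $N>h$ a real parameter. At $\kappa=0$ the raising terms are absent, and the diagonal coefficients are $(r+t)(N+r-t\mp1)$. These are positive for $t\le h$, since $r\geq1$ in the equation with the upper sign. Induction on the power of $\kappa$, and then on $r+t$, shows that there is exactly one solution. Its coefficients are continuous in $N$. It is therefore enough to solve the system for noninteger $N$ and pass to the limit.

\subsection{The Solution}
Define the series
\begin{equation}
\label{BC}
B_r=\sum_{n\geq0}\frac{(h+\hf)_{r+n}}{(h+\ell+1)_{r+n}}\frac{(\ell)_n}{n!}\kappa^n,\qquad
C_r=\sum_{n\geq0}\frac{(h+\hf)_{r+n}}{(h+\ell+1)_{r+n}}\frac{(\ell)_{n+1}}{n!}\kappa^n .
\end{equation}
Define $F_t$ and $G_t$ by requiring that the substitution
\begin{equation}
\label{mirror}
(h,\ell,\kappa,\eps)\to(-h,-\ell,-\kappa/\eps,1/\eps)\qquad\text{takes}\qquad (B_t,C_t)\to(F_t,-\ell\eps G_t).
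\end{equation}
Comparison of coefficients in (\ref{BC}) gives the first line below, and (\ref{mirror}) then gives the second:
\begin{align}
\kappa C_{r+1}&=C_r-\ell B_r,& (\sigma-\hf)B_{r-1}&=\sigma B_r+\eps C_r\quad(r\geq1),\nonumber\\
\label{cont}
\kappa G_{t+1}&=F_t-\eps G_t,& (\tau+\hf)F_{t-1}&=\tau F_t+\ell G_t\quad(t\geq1).
\end{align}
Let $c_{r,t}=\frac{(h)_r}{r!}\binom ht$. We show that, up to a common factor, the solution is
\begin{equation}
\label{sol}
u_{r,t}=2c_{r,t}(\sigma\tau B_rF_t+h\eps C_rG_t),\qquad w_{r,t}=4c_{r,t}\,rt\,\eps C_rG_t .
\end{equation}
These expressions vanish for $2t>k$, through $\binom ht$ if $k$ is even and through $(\hf-h)_t$ if $k$ is odd. By (\ref{XY}) they correspond to $X_{r,t}=4c_{r,t}\,r\tau\,\xi_{r,t}$ and $Y_{r,t}=4c_{r,t}\,t\sigma\,\eta_{r,t}$, where
\begin{equation}
\xi_{r,t}=\sigma B_rF_t+\eps C_rG_t,\qquad \eta_{r,t}=\tau B_rF_t+\eps C_rG_t .
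\end{equation}
From $(r+1)c_{r+1,t}=\sigma c_{r,t}$ and $(t+1)c_{r,t+1}=\tau c_{r,t}$ we get
\begin{align*}
\sigma X_{r-1,t}+2\tau u_{r-1,t}&=4c_{r,t}\,r\tau\,(r\xi_{r-1,t}-tB_{r-1}F_t),\\
\tau Y_{r,t-1}+2\sigma u_{r,t-1}&=4c_{r,t}\,t\sigma\,(t\eta_{r,t-1}+rB_rF_{t-1}).
\end{align*}
Introduce difference operators in $r$ and in $t$:
\begin{align*}
\mathfrak a^-y&=\kappa\sigma y_{r+1}+(\sigma-\hf)y_{r-1}-d_r^-y_r,&
\mathfrak b^-y&=-\kappa(\tau-1)y_{t+1}+\eps(\tau+\hf)y_{t-1}-e_t^-y_t,\\
\mathfrak a^+y&=\kappa(\sigma+1)y_{r+1}+(\sigma-\hf)y_{r-1}-d_r^+y_r,&
\mathfrak b^+y&=-\kappa\tau y_{t+1}+\eps(\tau+\hf)y_{t-1}-e_t^+y_t .
\end{align*}
The right sides of (\ref{LX}) and (\ref{LY}) then become
\begin{align}
&4c_{r,t}\,r\tau\,\Big\{r\big[\mathfrak a^-\xi+\kappa\eps C_rG_{t+1}\big]+t\big[\mathfrak b^-\xi-(\sigma-\hf)B_{r-1}F_t\big]\Big\},\nonumber\\
\label{br}
&4c_{r,t}\,t\sigma\,\Big\{r\big[\mathfrak a^+\eta+\eps(\tau+\hf)B_rF_{t-1}\big]+t\big[\mathfrak b^+\eta+\kappa\eps C_{r+1}G_t\big]\Big\}.
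\end{align}
The relations (\ref{cont}) express the terms with indices $r\pm1$ through $B_r,C_r$, and those with indices $t\pm1$ through $F_t,G_t$. For $r\geq1$ and $t\geq1$ respectively they give
\begin{align*}
\mathfrak a^-(\sigma B)&=-\eps C,&\mathfrak a^-C&=\eps C,&\mathfrak a^+B&=-\eps B,&\mathfrak a^+C&=-\ell B,\\
\mathfrak b^-F&=F,&\mathfrak b^-G&=F,&\mathfrak b^+(\tau F)&=\eps\ell G,&\mathfrak b^+G&=-G .
\end{align*}
Whenever their prefactors are nonzero, the four square brackets in (\ref{br}) therefore equal
\begin{align*}
&\eps C_r\big(\kappa G_{t+1}-F_t+\eps G_t\big),&& F_t\big(\sigma B_r+\eps C_r-(\sigma-\hf)B_{r-1}\big),\\
&\eps B_r\big((\tau+\hf)F_{t-1}-\tau F_t-\ell G_t\big),&& \eps G_t\big(\kappa C_{r+1}-C_r+\ell B_r\big).
\end{align*}
Each vanishes by (\ref{cont}). So (\ref{sol}), divided by its value of $u_{0,0}$, is the solution.

\subsection{Evaluation of the Overlap}
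Write $B,C,F,G$ for the terms with index zero, and put $\Xi=hBF+\eps CG$. In (\ref{sol}) we have $u_{0,0}=2h\,\Xi$ and $X_{1,0}+Y_{0,1}=4h^2(\xi_{1,0}+\eta_{0,1})$. By (\ref{cont}) and $j=\ell-h$,
\[
\xi_{1,0}+\eta_{0,1}=(2h-\ell)BF+\eps CG=\Xi-jBF .
\]
Hence the normalized solution has
\begin{equation}
\label{ov}
X_{1,0}+Y_{0,1}=k-kj\,BF/\Xi .
\end{equation}

Now $B={}_2F_1(\ell,h+\hf;N+1;\kappa)$. With $\vartheta=\kappa\,d/d\kappa$, its hypergeometric equation can be written as
\[
\vartheta B=C-\ell B,\qquad \eps\,\vartheta C=-h(C-\ell B)+\kappa(h+\hf)C .
\]
The substitution (\ref{mirror}) sends $\vartheta$ to $\eps\vartheta$, so that
\[
\eps\,\vartheta F=\ell(F-\eps G),\qquad \vartheta(\eps G)=-h(F-\eps G)+\kappa(h-\hf)G .
\]
These four equations give $\eps\,\vartheta\Xi=\kappa h(\Xi+jBF)$. Thus $\Phi=\eps^h\Xi/N$ equals $1$ at $\kappa=0$, and since $d\kappa/\eps=4\,d\rho/(1-\rho^2)$,
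\begin{equation}
\label{dP}
\frac{d\Phi}{d\rho}=\frac{2kj}{N}\,\frac{\eps^hBF}{1-\rho^2}.
\end{equation}
We use the quadratic transformation \cite[Sec.~15.8]{DLMF}
\[
{}_2F_1\Big(\alpha,\beta;\alpha+\beta+\hf;\frac{4\rho}{(1+\rho)^2}\Big)=(1+\rho)^{2\beta}\,{}_2F_1\big(2\beta,\beta-\alpha+\hf;\alpha+\beta+\hf;-\rho\big).
\]
Since (\ref{mirror}) sends $\rho$ to $-\rho$, it gives
\[
B=(1+\rho)^{1+k}\,{}_2F_1(1+k,1-j;1+N;-\rho),\qquad F=(1-\rho)^{1-k}\,{}_2F_1(1-k,1+j;1-N;\rho).
\]
As $\eps^h=(1-\rho)^k/(1+\rho)^k$, equation (\ref{dP}) is the same as (\ref{dPhi}).

The second series in (\ref{dPhi}) stops at degree $k-1$, so its coefficients are continuous at every integer $N\geq k$. Let $N$ tend to such an integer. From (\ref{start}), (\ref{ov}) and (\ref{dP}) we obtain
\begin{equation}
\label{fin}
2\Phi_k(\rho)\big(k-\langle\Tr\bZ\bZ^\dag\rangle\big)=(1-\rho^2)\Phi_k'(\rho)
\end{equation}
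as an identity of Taylor series at $\rho=0$. By Appendix A both sides are real analytic on $(-1,1)$, so (\ref{fin}) holds on the whole interval. It is a linear first-order differential equation for $\Phi_k$ with $\Phi_k(0)=1$, and hence $\Phi_k$ has no zero there. Thus $\langle\Tr\bZ\bZ^\dag\rangle=k-\mu_k$, and (\ref{Sw}) gives
\[
2S_k=k(2N-k)+b(k+\mu_k).
\]
Taking differences in $k$ proves (\ref{main2}). \hfill$\square$

\section{Proofs of Theorem \ref{T1} and Corollary \ref{C1}}

\subsection{The Cascade}
Here $\bZ_-=0$, so only the functions $u_r=u_{r,0}=X_{r,0}/(2r)$ remain. Apply (\ref{Lc}) to $X_{r,0}$ and use (\ref{diag}), (\ref{low}) and (\ref{raise}). For $r\geq1$ the stationary averages satisfy
\begin{equation}
\label{rec}
b\,r(r+1)\langle u_{r+1}\rangle+(\sigma-1)(\sigma-\hf)\langle u_{r-1}\rangle
=r\Big[r+\tfrac{N-1}2+b\big(r+k-\tfrac N2\big)\Big]\langle u_r\rangle .
\end{equation}
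As in Appendix C, the condition $u_0=1$ determines a unique solution in power series in $b$. Put
\[
W(y)=y^{h-1}(1-y)^{(j-1)/2}(1-by)^{-j/2},\qquad m_r=\int_0^1y^rW(y)\,dy .
\]
Integrating the derivative of $y^r(1-y)(1-by)W$ over $(0,1)$ gives
\[
b(\sigma+\hf)m_{r+1}+(\sigma-1)m_{r-1}=\Big[r+\tfrac{N-1}2+b\big(r+k-\tfrac N2\big)\Big]m_r .
\]
So the solution of (\ref{rec}) is $\langle u_r\rangle=(h+\hf)_r\,m_r/(r!\,m_0)$. By analyticity this holds for all $0\le b<1$. In particular $\langle\Tr\bZ\bZ^\dag\rangle=2\langle u_1\rangle=(k+1)m_1/m_0$.

Integrating the derivative of $y(1-y)W$ gives $km_0-(k+1)m_1=2(1-b)\,dm_0/db$. Therefore
\[
k-\langle\Tr\bZ\bZ^\dag\rangle=2(1-b)\frac{d}{db}\ln m_0 .
\]
By Euler's integral, $m_0$ is a constant multiple of ${}_2F_1(\frac k2,\frac j2;\frac{N+1}2;b)$. Equation (\ref{Sc}) now gives (\ref{main1}). \hfill$\square$

\subsection{The Thick Wire}
As $\eps\to0$ we have $b\to1$, and $\rho=\exp[-(2z+o(1))/N]$. Fix $j\geq1$ and let $k=N-j$. In (\ref{Phi}) the index $a$ takes finitely many values, and $(k+1)_a/(N+1)_a\to1$. With $y=l/N$, the ratio of binomial coefficients equals $N^j[y^j(1-y)^j/j!+o(1)]$, and it is at most $(l+1)^j$. Hence $N^{-j}\Phi_k$ and $N^{-j-1}\Phi_k'$ are convergent Riemann sums with the same constant factor, and
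\[
\mu_{N-j}\to\frac{2z\,J_j}{\int_0^1y^{j-1}(1-y)^je^{-2zy}\,dy},\qquad J_j=\int_0^1y^j(1-y)^je^{-2zy}\,dy .
\]
Write $1-y=\hf+\hf(1-2y)$ in one factor of the denominator and integrate by parts. The denominator becomes $\hf J_{j-1}+(z/j)J_j$. Poisson's integral \cite[Sec.~10.32]{DLMF} gives
\[
J_j=\sqrt\pi\,j!\,(2z)^{-j-1/2}e^{-z}I_{j+1/2}(z).
\]
Thus $\mu_{N-j}\to2\Lambda_j(z)$, and (\ref{thick}) follows from (\ref{main2}). \hfill$\square$

\end{document}
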